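# SHORT CONVERGENCE PROOFS FOR TWO NEWTON-LIKE METHODS OF BANK AND ROSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a coercive functional with continuous, positive definite Hessian, Bank and Rose proved that the minimizing step along the Newton direction tends to 1 as the iterates approach the solution. If the Hessian is Lipschitz at the solution, the step differs from 1 by at most a multiple of the error. We obtain both statements from one scalar inequality. We also shorten the proof of their second theorem: for a uniformly monotone mapping with Lipschitz Jacobian, their time stepping method converges globally and quadratically if the first time step is small enough.

## 1. Introduction.

Let $g:R^n\to R^n$ be continuously differentiable, and suppose that we wish to solve

$$g(u)=0. \tag{1.1}$$

For many discretized elliptic equations the Jacobian satisfies

$$y^Tg'(u)y\ge k_1y^Ty,\qquad y\in R^n, \tag{1.2}$$

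with $k_1>0$. If (1.2) holds for every $u$, then $g$ is *uniformly monotone* and (1.1) has exactly one solution $u^*$ [7, §§ 5.4, 6.4].

Bank and Rose [1] analyzed two iterations for finding $u^*$. The first is the damped Newton method

$$g'(u^k)x^k=-g(u^k),\qquad u^{k+1}=u^k+t_kx^k. \tag{1.3}$$

The second takes linearly implicit time steps for $du/dt=-g(u)$:

$$(I/s_k+g'(v^k))x^k=-g(v^k),\qquad v^{k+1}=v^k+x^k. \tag{1.4}$$

Their paper has one theorem for each method. We prove both in full, and use no result of [1].

All norms are 2-norms. An iteration stops if it reaches $u^*$, so we assume that the iterates differ from $u^*$. Convergence is *quadratic* if $\|u^{k+1}-u^*\|\le\beta\|u^k-u^*\|^2$ for some $\beta$ and all large $k$.

We need two standard estimates, both obtained by integrating $g'$ along a segment. First, suppose that (1.2) and $\|g'(u)\|\le k_2$ hold on a ball $B$ centered at $u^*$. Then $(u-u^*)^Tg(u)\ge k_1\|u-u^*\|^2$ on $B$, and

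$$k_1\|u-u^*\|\le\|g(u)\|\le k_2\|u-u^*\|,\qquad u\in B. \tag{1.5}$$

Second, for all $u$ and $x$,

$$\|g(u+x)-g(u)-g'(u)x\|\le\omega\|x\|,\qquad \omega=\omega(u,x)=\int_0^1\|g'(u+\theta x)-g'(u)\|\,d\theta. \tag{1.6}$$

In § 2 we treat (1.3). The minimizing step is the root of a scalar function with slope at least $k_1$, and the value of this function at $t=1$ is at most $\omega$ in magnitude. The root is therefore within $\omega/k_1$ of 1. This observation replaces the longest part of the proof in [1].

In § 3 we treat (1.4), with $s_k\|g(v^k)\|$ held equal to a constant $\delta$. No step is then longer than $\delta$, so a small $\delta$ keeps $\omega$ below $k_1$, and the residuals decrease geometrically.

## 2. Gradient mappings.

In this section $g^T=V'$, where $V(u)\to+\infty$ as $\|u\|\to\infty$, and $g'(u)$ is positive definite at each $u$. We do not require (1.2) globally. The functional $V$ is strictly convex, and its minimizer $u^*$ is the only zero of $g$.

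Let $x=-g'(u)^{-1}g(u)$ be the Newton direction, which is continuous in $u$. For $u\ne u^*$ put

$$h(t)=\frac{x^Tg(u+tx)}{x^Tx},\qquad\text{so that}\qquad h'(t)=\frac{x^Tg'(u+tx)x}{x^Tx}>0. \tag{2.1}$$

The derivative of $V(u+tx)$ is $\|x\|^2h(t)$, and $h(0)<0$. Hence $V(u+tx)$ is least at the unique zero $t^*>0$ of $h$. We write $t_k^*$ when $u=u^k$.

To fix the constants, let $u$ range over a bounded set $U$. The points $u+x$ are bounded by continuity, and the points $u+t^*x$ are bounded because $V(u+t^*x)\le V(u)$. Choose a closed ball $B$ about $u^*$ containing $U$ and all these points. By compactness, (1.2) and $\|g'\|\le k_2$ hold on $B$ for some $k_1,k_2>0$. Set $\kappa=k_2/k_1$. Since $k_1\|x\|^2\le x^Tg'(u)x=-x^Tg(u)$, (1.5) gives

$$\|x\|\le\kappa\|u-u^*\|,\qquad u\in U. \tag{2.2}$$

THEOREM 1 ([1, Thm. 1]). *Let $g$ be as above. If the $t_k$ in* (1.3) *are any steps for which $u^k\to u^*$, then $t_k^*\to1$. If, for some $L,r>0$,*

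$$\|g'(u)-g'(u^*)\|\le L\|u-u^*\|\quad\text{on } S=\{u\mid\|u-u^*\|\le r\}, \tag{2.3}$$

*then there is a constant $K$ such that $|t_k^*-1|<K\|u^k-u^*\|$ whenever $u^k\in S$.*

*Proof.* Let $u\in U$, $u\neq u^*$. Since $g(u)+g'(u)x=0$, (1.6) reads $\|g(u+x)\|\le\omega\|x\|$. Between 1 and $t^*$ we have $h'\ge k_1$, and so

$$k_1|t^*-1|\le|h(1)-h(t^*)|=|h(1)|\le\omega. \tag{2.4}$$

By (2.2), the segment from $u$ to $u+x$ lies within $(1+\kappa)\|u-u^*\|$ of $u^*$. Thus $\omega\to0$ as $u\to u^*$, by continuity of $g'$. Taking $U=\{u^k\}$ proves the first statement.

Now assume (2.3). The same inequality holds on all of $B$ with $L'=\max(L,2k_2/r)$ in place of $L$. Comparing both Jacobians in $\omega$ with $g'(u^*)$ gives

$$\omega\le L'(2+\kappa)\|u-u^*\|. \tag{2.5}$$

Taking $U=S$ proves the second statement, with any $K>L'(2+\kappa)/k_1$. □

Bank and Rose present this theorem as a strengthening of a claim of Yakovlev [11]. Their proof [1, (2.27)–(2.36)] encloses $t^*$ by finding the sign of $h(t)+h(1)$ on each side of 1. It uses a rearranged integral identity and a sequence of shrinking balls, and gives the rate once those balls lie in $S$.

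Two other routes are available from the literature. One starts from the classical mean value formula $t^*=x^Tg'(u)x/x^Tg'(z)x$ (compare [8]). Here $z$ lies between $u$ and the unknown point $u+t^*x$, whose rate of approach to $u^*$ must be estimated first. The other proves fast convergence of the exact search by comparison with Newton's method, as in [10], and then uses the link between superlinear convergence and unit steps found by Dennis and Moré [3].

Inequality (2.4) needs neither preliminary, because $g$ is expanded only up to the known point $u+x$. Its principle, that a residual bounds an error, is the familiar one in (1.5). The simplification consists in applying it to $h$. When (1.2) holds globally, (2.4) needs neither the ball $B$ nor the symmetry of $g'$, provided $t^*$ is defined as the zero of $h$.

We next recover the two corollaries drawn in [1]. For these, take $U=\{u\mid V(u)\le V(u^0)\}$. Global convergence comes from the usual cluster point argument for descent methods; see [7, Chap. 14] for the general theory.

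PROPOSITION 1. *Suppose that, for some $\alpha>0$, the iterates* (1.3) *satisfy*

$$V(u^{k+1})\le V(u^k+tx^k)\qquad\text{for all } k\ge 0 \text{ and } 0\le t\le\alpha. \tag{2.6}$$

*Then $u^k\to u^*$.*

*Proof.* Taking $t=0$ shows that the iterates stay in the compact set $U$ and that $V(u^k)$ decreases to a limit. Let $u$ be a cluster point and $x$ its Newton direction. The limit equals $V(u)$, so (2.6) gives $V(u)\le V(u+tx)$ for $0\le t\le\alpha$. Hence $0\le x^Tg(u)=-x^Tg'(u)x$, which forces $x=0$ and $u=u^*$. □

COROLLARY 1. *If* (2.3) *holds and $t_k=t_k^*$, then $u^k\to u^*$ quadratically from every $u^0$.*

*Proof.* Condition (2.6) holds for every $\alpha$, so $u^k\to u^*$. For any $t$ between 1 and $t^*$ inclusive, (1.5) and (2.4) give

$$\|u+tx-u^*\|\le\|g(u+x)\|/k_1+|t^*-1|\,\|x\|\le2\omega\|x\|/k_1. \tag{2.7}$$

The right side is $O(\|u-u^*\|^2)$ by (2.2) and (2.5). □

The algorithm *step* of [1] avoids computing $t^*$. For a fixed $a\in(\frac12,1)$, it selects $t$ as follows.

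(i) If $h(1)\le0$, take $t\in[1,t^*]$.

(ii) If $h(1)>0$ and $h(a)+h(1)<0$, take $t=1$.

(iii) Otherwise take $t\in[\alpha_0,t^*]$, where $\alpha_0>0$ is independent of $k$.

In its basic version, (i) takes the last of $1,2,4,\dots$ at which $h\le0$, and (iii) takes the first of $a,a/2,a/4,\dots$ at which $h\le0$. The latter step exceeds $t^*/2$, since $t^*<1<2a$. Also $k_1\le-h(0)\le k_2t^*$ for $u\in U$, so $\alpha_0=1/(2\kappa)$ will serve.

COROLLARY 2. *If* (2.3) *holds and $t_k$ is chosen by* (i)–(iii), *then $u^k\to u^*$ quadratically from every $u^0$.*

*Proof.* The function $V(u+tx)$ decreases on $[0,t^*]$. In case (ii) we have $h(a)<0$, so $2a-1<a<t^*$. Moreover, as observed in [1],

$$V(u+x)-V(u+(2a-1)x)=\|x\|^2\int_{2a-1}^1h(t)\,dt\le\|x\|^2(1-a)(h(a)+h(1))<0.$$

Thus in all three cases the next iterate stays in $U$ and (2.6) holds with $\alpha=\min(\alpha_0,2a-1)$. It follows that $u^k\to u^*$ and $\omega\to0$. For large $k$,

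$$h(a)+h(1)\le2h(1)-(1-a)k_1\le2\omega-(1-a)k_1<0.$$

Case (iii) then no longer occurs, so $t_k$ lies between 1 and $t_k^*$ and (2.7) applies. □

The constants become explicit when (1.2) holds globally and $g'$ has Lipschitz constant $L$ on $R^n$, since then $\omega\le L\|x\|/2$. Put $e=\|u-u^*\|$ and $\varepsilon=Le/(2k_1)$. Applying (1.6) to the increment $u^*-u$ gives $\|g'(u)(u+x-u^*)\|\le Le^2/2$. Hence $\|u+x-u^*\|\le\varepsilon e$ and $\|x\|\le(1+\varepsilon)e$, and (2.4) yields

$$|t^*-1|\le\varepsilon(1+\varepsilon),\qquad\|u+t^*x-u^*\|\le\bigl(1+(1+\varepsilon)^2\bigr)\varepsilon e. \tag{2.8}$$

Shea and Schmidt [10] bound the last error by $\sqrt\kappa\,\varepsilon e$, with $\kappa$ the global condition number, and ask whether the factor $\sqrt\kappa$ is necessary. For the exact search, (2.8) replaces it by a number below 3 once $\varepsilon\le\frac13$.

*Example.* Let $n=1$ and $g(u)=k_1u+Lu|u|/2$. The exact search reaches $u^*=0$ in one step, so $t^*=ug'(u)/g(u)$ and $t^*-1=\varepsilon/(1+\varepsilon)$. The first bound in (2.8) is therefore asymptotically sharp as $\varepsilon\to0$.

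## 3. Uniformly monotone mappings.

We now drop symmetry and assume (1.2) for all $u$. For the iteration (1.4) write $\rho_k=\|g(v^k)\|$ and $\omega_k=\omega(v^k,x^k)$. As in [1], assume that

$$\|g'(u)-g'(v)\|\le L\|u-v\|\quad\text{for } u,v\in D=\{z\mid\|z-u^*\|\le2\rho_0/k_1\}, \tag{3.1}$$

and choose the time steps by

$$s_k\rho_k=\delta>0,\qquad k\ge0. \tag{3.2}$$

This rule is now known as switched evolution relaxation [6]. Related global convergence results appear in [2] and [5].

We compare both the old and the new residual with the length of the step. Taking the inner product of (1.4) with $x^k$ gives

$$\rho_k\ge(\rho_k/\delta+k_1)\|x^k\|. \tag{3.3}$$

Since $g(v^k)+g'(v^k)x^k=-(\rho_k/\delta)x^k$, (1.6) gives

$$\rho_{k+1}\le(\rho_k/\delta+\omega_k)\|x^k\|. \tag{3.4}$$

By (3.3), $\|x^k\|\le\min(\delta,\rho_k/k_1)$, and by (1.5), $\|v^k-u^*\|\le\rho_k/k_1$. If $\rho_k\le\rho_0$, the segment from $v^k$ to $v^{k+1}$ therefore lies in $D$, and

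$$\omega_k\le(L/2)\min(\delta,\rho_k/k_1). \tag{3.5}$$

The two terms of this minimum give the two parts of the theorem.

THEOREM 2 ([1, Thm. 2]). *Let* (1.2) *hold on $R^n$, assume* (3.1), *and define $v^k$ by* (1.4) *and* (3.2).

(a) *If $\delta<2k_1/L$, and in particular if $s_0\le k_1/(L\rho_0)$, then $v^k\to u^*$.*

(b) *For any $\delta>0$, if $v^k\to u^*$, then the convergence is quadratic.*

*Proof.* (a) Suppose $\rho_k\le\rho_0$. Dividing (3.4) by (3.3) and using $\omega_k\le L\delta/2<k_1$, we find

$$\frac{\rho_{k+1}}{\rho_k}\le1-\frac{k_1-L\delta/2}{\rho_k/\delta+k_1}\le1-\frac{k_1-L\delta/2}{\rho_0/\delta+k_1}=:q<1.$$

By induction $\rho_k\le q^k\rho_0$, and so $v^k\to u^*$.

(b) For large $k$ we have $\rho_k\le\rho_0$. Substituting $\omega_k\le L\rho_k/(2k_1)$ and $\|x^k\|\le\rho_k/k_1$ in (3.4) gives

$$\rho_{k+1}\le C\rho_k^2,\qquad C=\frac1{k_1\delta}+\frac L{2k_1^2}.$$

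With $k_2=\max_D\|g'\|$, (1.5) turns this into $\|v^{k+1}-u^*\|\le(Ck_2^2/k_1)\|v^k-u^*\|^2$. □

The expansion behind (3.4), and part (b), are essentially as in [1]. The saving is in part (a). There Bank and Rose convert the residual recurrence into one for $s_k$ and force the time steps to grow by means of an auxiliary parameter [1, (3.9)–(3.15)]. The bound $\|x^k\|\le\delta$, which is familiar from gradient regularization in convex minimization [4], [9], makes that analysis unnecessary. The range of $\delta$ in (a) is twice the one stated in their theorem, although it can also be extracted from [1, (3.13)].

Finally, the proof of (a) uses (3.1) only to keep $\omega_k$ below a constant smaller than $k_1$. Since $g'$ is uniformly continuous on $D$, any sufficiently small $\delta$ ensures $\omega_k\le k_1/2$ whenever $\rho_k\le\rho_0$. For such $\delta$, which may depend on $v^0$, the iteration converges with no Lipschitz condition.
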